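# On Sampling with Independent Proposals from Poor Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Grenioux, Durmus, Moulines and Gabrié (2023) stated a dimension-free mixing bound for the Independent Metropolis-Hastings sampler (IMH). It assumes an $m$-strongly log-concave target and log-weights whose Lipschitz constant $C_R$ on a ball is small compared with $\sqrt m$. We remove both restrictions. We show that their bound fails for plain IMH, and give a replacement that needs no convexity but is unavoidably exponential in $C_R^2$. Our main result concerns IMH in which each rejection is followed by an elliptical slice move. This sampler uses no gradients and no tuning. From a $\beta$-warm start it reaches accuracy $\epsilon$ in $O((1+C_R^2C_P)\log(2\beta/\epsilon))$ steps, for every value of $C_R$ and every target with Poincaré constant $C_P$. The bound extends to mixtures of such targets, with no explicit dependence on the number, weights or separation of the modes. The proof compares one step of the sampler with the Langevin diffusion.

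## 1 Introduction

A learned transport map turns a target distribution into one that resembles a Gaussian. The simplest way to correct the remaining error is to propose independent Gaussian draws and accept them by the Metropolis-Hastings rule. This is IMH, and its efficiency depends on the ratio $w=\pi/q$ of the target and proposal densities.

Grenioux et al. (2023) measured the quality of the map by the Lipschitz constant $C_R$ of $\log w$ on a large ball. Their Theorem 4.3 considers an $m$-strongly log-concave target with mode $0$, and assumes $C_R\le(\log 2)\sqrt m/32$. It states that, from a $\beta$-warm start,

$$
\tau(\mu,\epsilon)\le 128\log\Big(\frac{2\beta}{\epsilon}\Big)\max\Big(1,\frac{128^2C_R^2}{(\log 2)^2m}\Big). \tag{1}
$$

The hypotheses leave out poorly trained maps. They also leave out multimodal targets, for which the experiments of that paper favour independent proposals. We treat both cases:

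- We bound the mixing time of plain IMH for every $C_R$, with no convexity assumption (Theorem 3.2).
- We show that (1) is false as stated, and that plain IMH can need $\exp(\Omega(C_R^2/m))$ steps (Proposition 3.3). A bound of the form (1) therefore requires a change to the sampler.
- We change only what IMH does after a rejection. We then prove a bound of the form (1) for every $C_R$, with strong log-concavity replaced by a Poincaré inequality. It extends to multimodal targets when the proposal reaches part of each mode. This is our main result (Theorem 3.5).
- We derive it from a comparison with the Langevin diffusion that assumes nothing beyond Lipschitz log-weights (Theorem 3.8).

## 2 Background

### 2.1 Flows and importance weights

Let $T$ be a normalizing flow with base $q=\mathcal N(0,\sigma^2I_d)$. Proposing from the flow is equivalent to proposing from $q$ and targeting the image of the original target under $T^{-1}$. We work in this latent space, call the target density $\pi$, and set $w=\pi/q$.

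A distribution $\mu$ is $\beta$-warm if $\mu\le\beta\pi$. For a $\pi$-reversible kernel $Q$, write

$$
\tau_Q(\mu,\epsilon)=\inf\{n:\|\mu Q^n-\pi\|_{\rm TV}\le\epsilon\},\qquad
\mathcal E_Q(f)=\tfrac12\iint(f(x)-f(y))^2\,\pi(dx)Q(x,dy).
$$

The standard normal distribution function is $\Phi$. The letters $c$ and $K$ denote positive universal constants that may change from line to line.

### 2.2 Sampling in the latent space

Each of the following samplers begins, at the state $x$, by drawing a level $t$ uniformly in $(0,w(x))$.

**IMH (kernel $P$).** Draw $y\sim q$. Move to $y$ if $w(y)>t$, and otherwise stay at $x$.

**Elliptical slice sampling (kernel $H$).** This method is due to Murray et al. (2010) and uses the shrinkage procedure of Neal (2003). Draw $\xi\sim q$ and, for angles $s$ on the circle $\mathbb T$, set

$$X_s=x\cos s+\xi\sin s,\qquad S=\{s\in\mathbb T:w(X_s)>t\}.$$

Let $\Theta_1,\Theta_2,\dots$ be independent uniform angles. Set $I_0=\mathbb T$, and let the bracket $I_k$ be the component of $0$ in $\mathbb T\setminus\{\Theta_1,\dots,\Theta_k\}$. Return $X_{\Theta_k}$ for the first $k$ with $\Theta_k\in I_{k-1}\cap S$.

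Angles outside the bracket require no evaluation of $w$, and in practice one draws directly inside it. Until the procedure stops, the endpoints of the bracket lie outside $S$. For continuous $w$, the bracket therefore contains the open component of $0$ in $S$, and the procedure stops almost surely.

**IMH with fallback (kernel $\bar P$).** Draw $y\sim q$ and move to $y$ if $w(y)>t$, exactly as in IMH. Otherwise, make an elliptical slice move with a fresh $\xi$ and the same level $t$.

**Lemma 2.1.** *If $w$ is positive and continuous, then $\bar P$ is $\pi$-reversible and positive semidefinite, and $\mathcal E_{\bar P}\ge\max(\mathcal E_P,\mathcal E_H)$.*

All proofs are in the appendices.

## 3 New mixing rates without log-concavity

We keep the condition of Grenioux et al. on the weights.

**Assumption 3.1.** The function $w$ is positive and, for each $R<\infty$, $\log w$ is $C_R$-Lipschitz on the open ball $B(0,R)$.

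We allow $R=\infty$ when $\log w$ is globally Lipschitz.

### 3.1 Plain IMH needs no convexity but is sensitive to the map

**Theorem 3.2 (IMH on arbitrary targets).** *Let Assumption 3.1 hold, let $0<\epsilon<1$, and let $\mu$ be $\beta$-warm. Suppose $q(B(0,R))\ge1/2$ and $\pi(B(0,R))\ge1-\epsilon/(8\beta)$. Then, with $L=\sigma C_R$,*

$$
\tau_P(\mu,\epsilon)\le\Big\lceil4\log(2/\epsilon)\exp\Big(\tfrac12L^2+L\sqrt{2\log(4\beta/\epsilon)}\Big)\Big\rceil .
$$

**Proposition 3.3 (Lower bounds for IMH).** *Take $\sigma=1$ and the $2$-warm start $\mu=\pi(\cdot\mid x_1<0)$.*

1. *Let $d=1$ and $w(x)\propto\exp(\sqrt{1+x^2}/100)$. Then $\tau_P(\mu,\epsilon)\ge\exp(\sqrt{\log(1/\epsilon)}/100)$ for all small $\epsilon$.*
2. *Let $\pi=\frac12\mathcal N(-L,1)+\frac12\mathcal N(L,1)$, so that $C_\infty=L$. Then $\tau_P(\mu,\epsilon)\ge\frac14\exp(\frac12L^2+L\Phi^{-1}(1-4\epsilon))$ for $\epsilon<1/8$.*
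3. *Write $x=(x_1,x')\in\mathbb R\times\mathbb R^k$, and let $w(x)\propto e^{-L|x'|}$ with $L=4\sqrt k$. Then $\pi$ is $1$-strongly log-concave with mode $0$, $C_\infty=L$, and $\tau_P(\mu,1/8)\ge\frac14e^{L^2/64}$.*

The first target meets all the hypotheses of (1), with $m=0.99$ and $C_R=0.01$ for every $R$. Its mixing time is not $O(\log(1/\epsilon))$, so (1) fails. The gap in its proof is that the formula used for $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$ omits the atoms at $x$ and $y$ created by rejections.

The second target shows that both terms in the exponent of Theorem 3.2 have the right leading constants. The third shows that log-concavity does not prevent exponential growth.

### 3.2 The fallback gives a quadratic rate, also with several modes

**Assumption 3.4.** The target is a finite or countable mixture $\pi=\sum_ip_i\pi_i$, with $p_i>0$, such that

$$\operatorname{Var}_{\pi_i}(g)\le C_P\,\pi_i(|\nabla g|^2)$$

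for all $i$ and all bounded Lipschitz $g$. If there is more than one component, there are also $W>0$ and $\alpha\in(0,1]$ with $\pi_i(w\le W)\ge\alpha$ for all $i$.

The last condition asks that the proposal reach a fraction of each mode. The sampler does not need to know the decomposition. Define

$$
\kappa=1+C_R^2C_P,\qquad
\Gamma=\begin{cases}\kappa&\text{for one component,}\\ \kappa/\alpha+W/\alpha^2&\text{otherwise,}\end{cases}
$$

and let $\delta_R=\pi(|x|\ge R/2)+q(|x|\ge R/2)$.

**Theorem 3.5 (Mixing time of IMH with fallback).** *Let Assumptions 3.1 and 3.4 hold, let $0<\epsilon<1$, and let $\mu$ be $\beta$-warm. If $R\ge4\sigma\sqrt d$ and $\delta_R\le c\,\epsilon^2/(\beta^2\Gamma)$, then*

$$
\tau_{\bar P}(\mu,\epsilon)\le K\,\Gamma\log(2\beta/\epsilon).
$$

*When $\sigma C_R\le1$, this holds with $\Gamma=1$ and without Assumption 3.4.*

*When $R=\infty$, the spectral gap of $\bar P$ is at least $c/\Gamma$, and no warm start is needed:*

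$$\tau_{\bar P}(q,\epsilon)\le K\,\Gamma\,\big(\sigma^2C_\infty^2+\log(2/\epsilon)\big).$$

For example, if $W$ bounds the median weight in every mode, then $\Gamma\le2\kappa+4W$. The costs of moving within modes and between modes are then additive.

In the setting of (1) we obtain the following.

**Corollary 3.6.** *Let Assumption 3.1 hold, let $\pi$ be $m$-strongly log-concave with mode $0$, and set $\kappa=1+C_R^2/m$. If $\mu$ is $\beta$-warm and*

$$R\ge K\max(\sigma,m^{-1/2})\big(\sqrt d+\sqrt{\log(2\kappa\beta/\epsilon)}\big),$$

*then $\tau_{\bar P}(\mu,\epsilon)\le K\kappa\log(2\beta/\epsilon)$.*

Up to a universal constant, this is the right-hand side of (1), and $C_R$ no longer has to be small. The radius condition contains an additional $\log\kappa$, which is bounded in the regime of (1).

The fallback has only logarithmic cost, and the quadratic rate cannot be improved.

**Proposition 3.7 (Cost and sharpness).**

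1. *Let Assumption 3.1 hold with $R\ge4\sigma\sqrt d$. Consider any iteration of $\bar P$ started from $\mu$. Let $N$ be its number of new evaluations of $w$, and $\mathcal G$ the event that the current state and $\xi$ both lie in $B(0,R/2)$. Then*
$$\mathrm E[N1_{\mathcal G}]\le8+2\log\max(1,\sigma C_R)+2\log\big(3+\mathrm{KL}(\mu\|\pi)\big).$$
2. *For every large $L$ there are a target with $\sigma=C_P=1$ and $C_\infty=L$, and a $2$-warm start $\mu$, such that $\tau_{\bar P}(\mu,\epsilon)\ge cL^2\log(1/\epsilon)$ for all $\epsilon\le c$.*

In part 1, $\xi$ is regarded as drawn at every iteration. From a $\beta$-warm start we have $\mathrm{KL}(\mu\|\pi)\le\log\beta$, and $\mathcal G$ fails during the first $n$ iterations with probability at most $n\beta\delta_R$.

The main step towards Theorem 3.5 is the following approximation result.

**Theorem 3.8 (Comparison with the Langevin diffusion).** *Suppose $\log w$ is globally $\Lambda$-Lipschitz, with $\Lambda\ge1/\sigma$. For every Borel function $f:\mathbb R^d\to[0,b]$ there is a $K\Lambda b$-Lipschitz function $g:\mathbb R^d\to[0,b]$ with*

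$$
\pi\big((f-g)^2\big)+\Lambda^{-2}\,\pi\big(|\nabla g|^2\big)\le K\,\mathcal E_H(f). \tag{2}
$$

To interpret this, let $\mathcal A=-\Delta-\nabla\log\pi\cdot\nabla$. By the spectral theorem, the left side of (2) is at least $\langle f,\mathcal A(\Lambda^2+\mathcal A)^{-1}f\rangle_\pi$, and hence at least $\frac12\langle f,(I-e^{-\mathcal A/\Lambda^2})f\rangle_\pi$. So, up to a constant, the Dirichlet form of one step dominates that of the Langevin diffusion run for time $\Lambda^{-2}$.

### 3.3 Illustrations

**A Gaussian target.** Let $\pi=\mathcal N(0,I_d)$ and $\sigma=1+\lambda$ with $|\lambda|\le1/2$. Then $C_R=R|1-\sigma^{-2}|$. For fixed $\beta$ and $\epsilon$ we may take $R$ of order $\sqrt d$. Theorem 3.2 gives $\exp(O(1+\lambda^2d))$ steps for IMH, while Corollary 3.6 gives $O(1+\lambda^2d)$ steps with the fallback.

**A bimodal target.** Let $d=\sigma=1$, let $L$ be large, and take

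$$\pi(x)\propto\exp\big(-L(1-|x|)_+-\tfrac12(|x|-L)_+^2\big).$$

Here $C_\infty=L+1$. Applying (10) below to $(L/2,\infty)$ shows that IMH, started from the left mode, needs at least $ce^{L^2/8}$ steps to reach accuracy $1/10$. The test function $\max(-1,\min(1,2x))$ shows that the Langevin diffusion has relaxation time at least $ce^{L/2}$.

The restrictions of $\pi$ to the two half-lines are log-concave with variance $O(L^2)$, so they have $C_P=O(L^2)$ (Bobkov, 1999). Since $w\le1$ for $1\le|x|\le2$, we may take $W=1$ and $\alpha=1/(2L)$. Thus $\bar P$ has relaxation time $O(L^5)$.

## 4 Related Works

**IMH analysis.** IMH converges geometrically only when $w$ is bounded (Mengersen and Tweedie, 1996), and its exact rate is then known (Wang, 2022). Unbounded weights are studied by Roberts and Rosenthal (2011), Andrieu et al. (2022), Deligiannidis et al. (2024) and Daeijavad and Asoodeh (2026), whose bounds involve rejection probabilities, moments or tails of $w$. Brown (2026) studies iteration lengths and cutoff in high dimension.

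Theorem 3.2 combines the standard coupling from this literature with a localized version of the isoperimetric argument of Gopi et al. (2022, Theorem 4.1). By Proposition 3.3, no analysis of plain IMH can give the rate of Theorem 3.5.

**Local and global moves.** A second attempt after a rejection is the idea of delayed rejection (Tierney and Mira, 1999). Flow proposals are combined with local moves by Gabrié et al. (2022), Samsonov et al. (2022) and Grenioux et al. (2023). Cabezas and Nemeth (2022) run elliptical slice sampling in the latent space of a flow. Lemma 2.1 uses the level-by-level comparison familiar from hybrid slice sampling (Power et al., 2024). Our treatment of mixtures follows the decomposition method (Madras and Randall, 2002; Ge et al., 2018).

**Dimension-free samplers.** For elliptical slice sampling, Natarovskii et al. (2021) prove geometric ergodicity, Hasenpflug et al. (2023) prove positivity, and Marco and Tokdar (2026) bound mixing times for Gaussian targets. For the related preconditioned Crank–Nicolson methods, dimension-free rates are known under a lower bound on acceptance (Hairer et al., 2014), for smooth convex potentials (Andrieu et al., 2024), and for bounded Lipschitz log-likelihoods (Carigi et al., 2026). Theorem 3.8 needs none of these conditions.

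A quadratic dependence on a global Lipschitz constant is also attained by proximal samplers (Gopi et al., 2022; Fan et al., 2023). They use a step size tuned to that constant and to the accuracy, and their bounds have further logarithmic factors. With no geometric assumption, exact sampling from value queries costs $\exp((1/8+o(1))\sigma^2C_\infty^2)$ in the worst case (arXiv:2612.35381).

**Proof techniques.** Appendix A draws on the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) and on the good-$\lambda$ method of Burkholder and Gundy (1970).

## 5 Conclusion

The table summarizes the mixing bounds, up to universal constants and under the stated conditions on $R$.

| Sampler | Target | Number of steps |
|---|---|---|
| IMH | arbitrary | $\exp\big(\frac12\sigma^2C_R^2+\sigma C_R\sqrt{2\log(4\beta/\epsilon)}\big)\log(2/\epsilon)$ |
| IMH with fallback | Poincaré inequality | $(1+C_R^2C_P)\log(2\beta/\epsilon)$ |
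| IMH with fallback | mixture, median weights at most $W$ | $(1+C_R^2C_P+W)\log(2\beta/\epsilon)$ |

The exponential sensitivity of IMH to a poor map can be removed by changing only its rejection step. We have not optimized the universal constants, and we do not claim that the dependence on $\alpha$ and $W$ is optimal.

## Appendix A. Comparison with the Langevin diffusion

By rescaling, we take $\sigma=1$ in all appendices, and we write $\gamma=q$.

In this appendix $\ell=\log w$ is globally $L$-Lipschitz with $L\ge1$. The measure $\pi=w\gamma$ is finite, but we do not require it to have mass one. The symbol $\mathbb E$ denotes integration against $\pi(dx)\gamma(d\xi)$. Set

$$
\dot X_s=-x\sin s+\xi\cos s,\qquad \dot\ell_s=\nabla\ell(X_s)\cdot\dot X_s,\qquad V_\theta=\int_0^\theta|\dot\ell_s|\,ds .
$$

Gradients are set to zero where they do not exist.

The rotation $(x,\xi)\mapsto(X_s,\dot X_s)$ preserves $\gamma\otimes\gamma$. By the theorems of Rademacher and Fubini, any given Lipschitz function therefore obeys the chain rule at almost every point of almost every ellipse. In particular, for almost every $(x,\xi)$,

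$$
\min_{0\le s\le\theta}w(X_s)\ge w(x)e^{-V_\theta}. \tag{3}
$$

For a Borel set $A$ and $0<r\le1$, let $u_r^A(x)=\gamma\{\xi:X_r\in A\}$. Given $x$, the point $X_r$ has law $\mathcal N(x\cos r,\sin^2r\,I_d)$. The Neyman–Pearson lemma and $\cot r\le1/r$ give

$$
u_r^A(x)\ge\Phi(a)\quad\Longrightarrow\quad u_r^A(x')\ge\Phi(a-|x-x'|/r). \tag{4}
$$

### A.1 Variation of the log-weight along an ellipse

**Lemma A.1.** *Let $0<s\le1/L$. Let $\chi,\chi^+\ge0$ be Borel functions with $\chi(x')\le\chi^+(x)$ whenever $|x-x'|\le s$. Then*

$$\mathbb E\big[\chi(x)e^{|\dot\ell_s|/L}\big]\le9\,\pi(\chi^+).$$

*Proof.* Change variables to $(y,\zeta)=(X_s,\dot X_s)$, so that $x=y\cos s-\zeta\sin s$. Fix $y$ and let $v=\pm\nabla\ell(y)/L$, so $|v|\le1$. Translating $\zeta$ by $v$ gives

$$
\int(w\chi)(x)\,e^{v\cdot\zeta}\gamma(d\zeta)=e^{|v|^2/2}\int(w\chi)(x-v\sin s)\,\gamma(d\zeta)\le e^{3/2}\int(w\chi^+)(x)\,\gamma(d\zeta).
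$$

Sum over the two signs, integrate over $y$, and use $2e^{3/2}<9$. ∎

Lemma A.1 replaces $\chi$ by the possibly much larger function $\chi^+$. The next lemma controls this loss by choosing the best member of a sequence.

**Lemma A.2.** *Let $0<\theta\le1/L$ and let $G(x,\xi)\ge0$ be Borel. Let $(\chi_k)_{k\ge1}$ be uniformly bounded nonnegative Borel functions such that*

- *$\chi_k(x')\le\chi_{k+1}(x)$ whenever $|x-x'|\le\theta$;*
- *$\gamma\{\xi:G(x,\xi)\ge\chi_k(x)\}\ge\Phi(-k)$ for all $x$.*

*Then $\pi(\chi_j)\le Ke^{2j^2}\,\mathbb E[Ge^{-V_\theta}]$ for every $j\ge1$.*

*Proof.* The sequence $F_k=\pi(\chi_k)$ is bounded, and we may assume it is not identically zero. Choose $k$ maximizing $e^{-2k^2}F_k$. Then $F_k>0$ and $F_{k+1}\le e^{4k+2}F_k$.

Since $L\theta\le1$, the quantity $V_\theta$ is at most the average of $|\dot\ell_s|/L$ over $[0,\theta]$. Jensen's inequality and Lemma A.1 give

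$$\mathbb E[\chi_ke^{V_\theta}]\le9F_{k+1}\le9e^{4k+2}F_k.$$

By the second hypothesis and the Cauchy–Schwarz inequality,

$$
\Phi(-k)^2F_k^2\le\big(\mathbb E\sqrt{\chi_kG}\big)^2\le9e^{4k+2}F_k\,\mathbb E[Ge^{-V_\theta}].
$$

Hence

$$e^{-2j^2}F_j\le e^{-2k^2}F_k\le9e^{-2k^2+4k+2}\,\Phi(-k)^{-2}\,\mathbb E[Ge^{-V_\theta}].$$

The prefactor is bounded in $k$, because $\Phi(-k)\ge ce^{-k^2/2}/k$. ∎

The third lemma bounds the variation of $\ell$ for as long as the ellipse stays mostly in a set $A$. The bound is proportional to $\pi(A)$, however small that mass is.

Fix $A$ and $0<\theta\le1/L$. Let $\theta_j=2^{-j}\theta$, and let $\bar u_j$ be the average of $u_r^A$ over $r\in[\theta_{j+1},\theta_j]$. For $N\ge1$ put $A_N=A\cap\{\bar u_N\ge3/4\}$. For $x\in A_N$, let $j(x)$ be the smallest $j\in\{0,\dots,N-1\}$ such that $\bar u_i(x)\ge3/4$ for all $j<i\le N$. Thus either $j(x)=0$ or $\bar u_{j(x)}(x)<3/4$.

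**Lemma A.3.** *We have $\pi(A\setminus A_N)\to0$. Moreover, for a universal constant $K_0\ge1$,*

$$\limsup_{N\to\infty}\mathbb E\big[1_{A_N}(x)V_{\theta_{j(x)}}\big]\le K_0L\theta\,\pi(A).$$

*Proof.* Strong continuity of the Ornstein–Uhlenbeck semigroup gives $u_r^A\to1_A$ in $L^1(\gamma)$ as $r\to0$. Hence $\gamma(A\setminus A_N)\to0$. The first claim follows because $\pi$ is finite and $\pi\ll\gamma$.

For $r\le\theta$, apply Lemma A.2 at angle $r$ with $G=1_A(X_r)$ and $\chi_k=1\{u_r^A\ge\Phi(-k)\}$. Its first hypothesis follows from (4), and the second is immediate. Using (3), we get

$$
\pi\big(u_r^A\ge\Phi(-4)\big)\le K\,\mathbb E[1_A(X_r)e^{-V_r}]\le K\int(w1_A)(X_r)\,d(\gamma\otimes\gamma)=K\pi(A).
$$

If $s\le\min(4r,\theta)$, then (4) lets us apply Lemma A.1 with $\chi=1\{u_r^A\ge1/2\}$ and $\chi^+=\chi_4$. This yields

$$\mathbb E\big[1\{u_r^A(x)\ge1/2\}\,|\dot\ell_s|\big]\le KL\,\pi(A).$$

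If $\bar u_i(x)\ge3/4$, then $u_r^A(x)\ge1/2$ for at least half of the values $r\in[\theta_{i+1},\theta_i]$. Averaging over $r$ therefore gives, for $i\ge1$ and $s\le\theta_{i-1}=4\theta_{i+1}$,

$$\mathbb E\big[1\{\bar u_i(x)\ge3/4\}\,|\dot\ell_s|\big]\le KL\,\pi(A).$$

Finally, on $A_N$,

$$
V_{\theta_{j(x)}}\le V_{\theta_N}+\sum_{i=1}^N1\{\bar u_i(x)\ge3/4\}\int_{\theta_i}^{\theta_{i-1}}|\dot\ell_s|\,ds.
$$

The sum has integral at most $KL\theta\pi(A)$. Also $\mathbb EV_{\theta_N}\le9L\theta_N\pi(\mathbb R^d)\to0$ by Lemma A.1. ∎

### A.2 Proof of Theorem 3.8

Set $\theta=1/(64K_0L)$.

**Step 1: the shrinkage procedure.** Consider the points $\omega=(x,\xi,t,(\Theta_k)_k)$ for which $(\Theta_k)$ is dense in $\mathbb T$. Let $M$ be the product of $\gamma\otimes\gamma$, Lebesgue measure on $t\in(0,\infty)$, and the law of the angles. The periodic flow

$$\mathsf R_s\omega=(X_s,\dot X_s,t,(\Theta_k-s)_k)$$

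preserves $M$.

If $t<w(x)$, let $Y(\omega)$ be the output of the elliptical slice move and set $D(\omega)=|f(x)-f(Y(\omega))|$. Otherwise set $D(\omega)=0$. Then $\|D\|_{L^2(M)}^2=2\mathcal E_H(f)$.

The run from $\mathsf R_s\omega$ uses the same ellipse, level and candidate points as the run from $\omega$, but its brackets are taken around $s$. Suppose $[0,s]\subset S$. No rejected angle can fall in $[0,s]$, so by induction the two runs have the same brackets and the same output. Therefore

$$
[0,s]\subset S\quad\Longrightarrow\quad|f(X_s)-f(x)|\le D+D\circ\mathsf R_s. \tag{5}
$$

Given $(x,\xi)$, the levels $t$ with $[0,\theta]\subset S$ have Lebesgue measure $\min_{0\le s\le\theta}w(X_s)$. Thus (3) and (5) give

$$
\mathbb E\big[(f(X_\theta)-f(x))^2e^{-V_\theta}\big]\le8\,\mathcal E_H(f). \tag{6}
$$

Define the maximal function

$$D^*=\sup_{j\ge0}\frac1{\theta_j}\int_0^{\theta_j}D\circ\mathsf R_s\,ds.$$

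Apply the Hardy–Littlewood maximal inequality in $L^2(\mathbb T)$ to $s\mapsto D(\mathsf R_s\omega)$, and integrate over $\omega$. Since the flow preserves $M$, we obtain $\|D^*\|_{L^2(M)}\le K\|D\|_{L^2(M)}$.

**Step 2: construction of $g$.** For $a\in\mathbb R$, define the quantile

$$\mathsf m(x,a)=\inf\big\{z:\gamma\{\xi:f(X_\theta)\le z\}\ge\Phi(a)\big\}\in[0,b].$$

It is nondecreasing in $a$. By (4), with $\rho=|x-x'|/\theta$,

$$\mathsf m(x,a-\rho)\le\mathsf m(x',a)\le\mathsf m(x,a+\rho).$$

Set

$$
g(x)=\frac12\int_{-1}^1\mathsf m(x,a)\,da,\qquad O_k(x)=\mathsf m(x,k)-\mathsf m(x,-k).
$$

For $\rho\le1$ it follows that $|g(x')-g(x)|\le\rho\,O_2(x)/2$ and $O_k(x')\le O_{k+1}(x)$. So $g$ takes values in $[0,b]$, is $b/(2\theta)$-Lipschitz, and satisfies $\theta|\nabla g|\le O_2/2$.

Each of the events $\{f(X_\theta)\ge\mathsf m(x,k)\}$ and $\{f(X_\theta)\le\mathsf m(x,-k)\}$ has $\gamma$-probability at least $\Phi(-k)$. On at least one of them, $|f(X_\theta)-f(x)|\ge O_k(x)/2$. Lemma A.2 therefore applies with $G=(f(X_\theta)-f(x))^2$ and $\chi_k=O_k^2/4$. Together with (6), it gives

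$$
\theta^2\,\pi(|\nabla g|^2)\le\pi(\chi_2)\le K\mathcal E_H(f). \tag{7}
$$

**Step 3: the remainder $h=f-g$.** Define

$$
Z=D+D^*+D\circ\mathsf R_\theta+\int_0^\theta1\{s\in S\}\,|\nabla g(X_s)\cdot\dot X_s|\,ds .
$$

For each $s$, the last integrand has squared $L^2(M)$ norm $\pi(|\nabla g|^2)$. By Minkowski's inequality, Step 1 and (7), we have $\|Z\|_{L^2(M)}^2\le K\mathcal E_H(f)$.

Fix $\lambda>0$ and use the notation of Lemma A.3 for $A=\{|h|>\lambda\}$. Let $x\in A_N$ satisfy $|h(x)|>2\lambda$, and put $\vartheta=\theta_{j(x)}$. Ignoring null sets, we claim that for a set of $\xi$ of $\gamma$-measure at least $1/8$,

$$[0,\vartheta]\subset S\quad\Longrightarrow\quad Z\ge\lambda/16 .$$

*Case $j(x)=0$.* Here $\vartheta=\theta$. Since $\mathsf m(x,-1)\le g(x)\le\mathsf m(x,1)$, we have $|f(X_\theta)-f(x)|\ge|h(x)|>2\lambda$ with probability at least $\Phi(-1)>1/8$. The claim follows from (5).

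*Case $j(x)\ge1$.* Here $\bar u_{j(x)}(x)<3/4$. The fraction of angles $s\in[\vartheta/2,\vartheta]$ with $X_s\notin A$ thus has mean above $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. At each such angle, $|h(X_s)-h(x)|\ge\lambda$. If also $[0,\vartheta]\subset S$, then (5) and the chain rule for $g$ give

$$\frac\lambda{16}\le\frac1\vartheta\int_0^\vartheta|h(X_s)-h(x)|\,ds\le Z.$$

This proves the claim.

By (3), the levels $t$ with $[0,\vartheta]\subset S$ have measure at least $w(x)(1-V_\vartheta)$. Hence

$$
M(16Z\ge\lambda)\ge\tfrac18\,\pi\big(A_N\cap\{|h|>2\lambda\}\big)-\mathbb E\big[1_{A_N}V_{\theta_{j(x)}}\big].
$$

Let $N\to\infty$. Lemma A.3 and the choice of $\theta$ give

$$\tfrac18\,\pi(|h|>2\lambda)\le M(16Z\ge\lambda)+\tfrac1{64}\,\pi(|h|>\lambda).$$

Integrating against $2\lambda\,d\lambda$ yields

$$\tfrac1{32}\pi(h^2)\le256\,\|Z\|_{L^2(M)}^2+\tfrac1{64}\pi(h^2).$$

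Since $h$ is bounded, we may subtract the last term, so $\pi(h^2)\le K\mathcal E_H(f)$. With (7), this proves (2). ∎

## Appendix B. Mixing time for IMH with fallback

### B.1 Proof of Lemma 2.1

Let $\gamma_t$ be the restriction of $\gamma$ to $\{w>t\}$, and $a_t$ its mass. We only need levels with $a_t>0$. On $L^2(\gamma_t)$, let $\Pi_t$ be the orthogonal projection onto constants, and $H_t$ the elliptical slice move at level $t$.

For a nonempty open set $S\subset\mathbb T$, the shrinkage kernel is reversible and positive semidefinite with respect to the uniform law on $S$ (Hasenpflug et al., 2023, Section 2.3). By rotation invariance of $\gamma\otimes\gamma$, the starting angle may be averaged over $\mathbb T$. So $\langle f,H_tg\rangle_{\gamma_t}$ is a nonnegative mixture, over ellipses, of the bilinear forms of these kernels. Thus $H_t$ is self-adjoint and positive semidefinite. It is also Markov, and hence $0\le\Pi_t\le H_t\le I$.

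At level $t$, the kernels $P$ and $\bar P$ act as

$$P_t=a_t\Pi_t+(1-a_t)I,\qquad\bar P_t=a_t\Pi_t+(1-a_t)H_t.$$

Therefore $0\le\bar P_t\le H_t$ and $\bar P_t\le P_t$. Each $Q\in\{P,H,\bar P\}$ satisfies $\langle f,Qg\rangle_\pi=\int_0^\infty\langle f,Q_tg\rangle_{\gamma_t}\,dt$, and the lemma follows. ∎

### B.2 From local to global Lipschitz bounds

Let $4\sqrt d\le R<\infty$, and let $\varrho$ be the density of $|x|$ under $\pi$. Since $R/4\ge1$, some $R'\in[3R/4,R)$ satisfies $\varrho(R')\le\pi(|x|\ge R/2)$.

Let $\tilde w$ be $w$ composed with the projection onto the closed ball of radius $R'$, and set $\tilde\pi=\tilde w\gamma$. Then $\log\tilde w$ is globally $C_R$-Lipschitz. In polar coordinates,

$$
\tilde\pi(|x|>R')=\varrho(R')\int_{R'}^\infty\Big(\frac r{R'}\Big)^{d-1}e^{-(r^2-R'^2)/2}\,dr\le\frac{\varrho(R')}{R'-d/R'}\le\pi(|x|\ge R/2).
$$

So $\tilde\pi(\mathbb R^d)\le2$, and the complement of $\mathcal G=\{|x|<R/2,\ |\xi|<R/2\}$ has $\tilde\pi\otimes\gamma$-measure at most $2\delta_R$.

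On $\mathcal G$ the ellipse lies in $B(0,R/\sqrt2)\subset B(0,R')$, where $\tilde w=w$. Write $\tilde{\mathcal E}$ for the Dirichlet form of elliptical slice sampling for $\tilde\pi$. For $f$ with values in $[0,b]$, we conclude that

$$
\tilde{\mathcal E}(f)\le\mathcal E_H(f)+b^2\delta_R. \tag{8}
$$

For $R=\infty$, take $\tilde w=w$ and $\delta_R=0$.

### B.3 Proof of Theorem 3.5

We first show that, for a universal $K_1\ge1$ and all Borel $f$ with values in $[0,b]$,

$$
\operatorname{Var}_\pi(f)\le K_1\Gamma\,\big(\mathcal E_{\bar P}(f)+b^2\delta_R\big). \tag{9}
$$

Apply Theorem 3.8 to $\tilde\pi$ with $L=\max(1,C_R)$, obtaining $g$. The measures $\pi$ and $\tilde\pi$ agree on $B(0,R')$. Everywhere, $(f-g)^2+L^{-2}|\nabla g|^2\le Kb^2$. By (8), for both $\nu=\tilde\pi$ and $\nu=\pi$,

$$\nu\big((f-g)^2\big)+L^{-2}\nu\big(|\nabla g|^2\big)\le K\big(\mathcal E_H(f)+b^2\delta_R\big).$$

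**The case $C_R\le1$.** We use the perturbation argument of Aida and Shigekawa (1994). Choose $a\in[0,b]$ so that $\varphi=(g-a)\sqrt{\tilde w}$ has $\gamma$-mean zero. The Gaussian Poincaré inequality gives

$$\|\varphi\|_{L^2(\gamma)}\le\|\nabla g\|_{L^2(\tilde\pi)}+\tfrac12\|\varphi\|_{L^2(\gamma)}.$$

Hence $\tilde\pi((g-a)^2)\le4\tilde\pi(|\nabla g|^2)$. Since $\operatorname{Var}_\pi(f)\le\tilde\pi((f-a)^2)+b^2\delta_R$, Lemma 2.1 gives (9) with $\Gamma=1$.

**The case $C_R>1$: within modes.** By Assumption 3.4,

$$
\mathcal V:=\sum_ip_i\operatorname{Var}_{\pi_i}(f)\le2\pi\big((f-g)^2\big)+2C_P\,\pi(|\nabla g|^2)\le K\kappa\,\big(\mathcal E_H(f)+b^2\delta_R\big).
$$

With one component, this and Lemma 2.1 prove (9).

**The case $C_R>1$: between modes.** Let $B=\{w\le W\}$, so that $\pi(B)\ge\alpha$. Let $a$ be the mean of $f$ under $\pi(\cdot\mid B)$. Then

$$
\mathcal E_P(f)=\frac12\iint\frac{(f(x)-f(y))^2}{\max(w(x),w(y))}\,\pi(dx)\pi(dy)\ge\frac\alpha W\int_B(f-a)^2\,d\pi .
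$$

For each $i$,

$$
\alpha\,(\pi_i(f)-a)^2\le\int_B(\pi_i(f)-a)^2\,d\pi_i\le2\operatorname{Var}_{\pi_i}(f)+2\int_B(f-a)^2\,d\pi_i .
$$

Summing with weights $p_i$ gives

$$
\operatorname{Var}_\pi(f)\le\mathcal V+\sum_ip_i(\pi_i(f)-a)^2\le\Big(1+\frac2\alpha\Big)\mathcal V+\frac{2W}{\alpha^2}\mathcal E_P(f).
$$

Lemma 2.1 now gives (9).

**Mixing from a warm start.** Let $f_n$ be the density of $\mu\bar P^n$ with respect to $\pi$, and $v_n=\operatorname{Var}_\pi(f_n)$. By reversibility, $f_n=\bar P^nf_0$ takes values in $[0,\beta]$. Also $v_0\le\beta$. Since $0\le\bar P\le I$, we have $\bar P^2\le\bar P$. So (9) gives

$$
v_{n+1}\le v_n-\mathcal E_{\bar P}(f_n)\le\Big(1-\frac1{K_1\Gamma}\Big)v_n+\beta^2\delta_R .
$$

Thus $v_n\le\beta e^{-n/(K_1\Gamma)}+K_1\Gamma\beta^2\delta_R$.

Take $c\le1/K_1$ in the hypothesis on $\delta_R$, and $n\ge K_1\Gamma\log(\beta/\epsilon^2)$. Then $v_n\le2\epsilon^2$, and $\|\mu\bar P^n-\pi\|_{\rm TV}\le\sqrt{v_n}/2\le\epsilon$.

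**The case $R=\infty$.** Bounded functions are dense in $L^2(\pi)$, so (9) gives a spectral gap of at least $1/(K_1\Gamma)$. Gaussian concentration for $\ell=\log w$ gives $\gamma(e^{\pm(\ell-\gamma(\ell))})\le e^{C_\infty^2/2}$. For $\mu=\gamma$ it follows that

$$1+v_0=\gamma(1/w)=\gamma(1/w)\,\gamma(w)\le e^{C_\infty^2}.$$

Hence $v_n\le\exp(C_\infty^2-n/(K_1\Gamma))$, which proves the last claim. ∎

### B.4 Proof of Corollary 3.6

An $m$-strongly log-concave law has Poincaré constant at most $1/m$. Under it, a $1$-Lipschitz function exceeds its mean by $u/\sqrt m$ with probability at most $e^{-u^2/2}$ (Bakry et al., 2014). Since the mode is $0$, integration by parts gives $\pi(|x|^2)\le d/m$.

Therefore $\delta_R\le2e^{-u^2/2}$ whenever $R/2\ge\max(1,m^{-1/2})(\sqrt d+u)$. Take $u=K\sqrt{\log(2\kappa\beta/\epsilon)}$ and apply Theorem 3.5 with one component. ∎

### B.5 Proof of Proposition 3.7

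**Part 1.** We bound $N$ by running the shrinkage procedure whether or not $y$ is accepted.

Suppose $[0,\eta)\subset S$. The angle $\Theta_k$ can be evaluated and rejected only if the first $k$ angles avoid $[0,\eta)$ and $\Theta_k$ is the smallest or largest of them in $[0,2\pi)$. The expected number of rejected angles is thus at most

$$\sum_{k\ge1}\frac2k\Big(1-\frac\eta{2\pi}\Big)^k=2\log\frac{2\pi}\eta .$$

Let $L=\max(1,C_R)$ and $s\le1/L$. Lemma A.1 applied to $\tilde\pi$ gives $\mathbb E\exp(1_{\mathcal G}|\dot\ell_s|/L)\le1+9\cdot2<e^3$. Relative entropy does not increase along the chain. By the Donsker–Varadhan inequality, at any iteration,

$$\mathrm E\big[1_{\mathcal G}|\dot\ell_s|\big]\le J:=L\,\big(3+\mathrm{KL}(\mu\|\pi)\big).$$

On $\mathcal G$, let $\eta$ be the largest number in $(0,1/J]$ with $[0,\eta)\subset S$. Off $\mathcal G$, set $\eta=1/J$. By (3), $\Pr(\eta<s)\le\mathrm E[1_{\mathcal G}V_s]\le Js$ for $s\le1/J$. Hence $\mathrm E\log(1/\eta)\le1+\log J$.

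Adding the evaluations at $y$ and at the accepted angle gives

$$\mathrm E[N1_{\mathcal G}]\le4+2\log(2\pi)+2\log J\le8+2\log J.$$

**Part 2.** Take $x=(x_1,x')\in\mathbb R\times\mathbb R^3$ and $w\propto e^{-L|x'|}$. Let $f(x)=\cos x_1-e^{-1/2}$, which has mean zero, and $\mu=(1+f/2)\pi$.

Write $t=w(x)e^{-E}$ with $E$ standard exponential. The next state has the form $x\cos s+\zeta\sin s$, where $\zeta$ is $y$ or $\xi$. Its weight exceeds $t$, so

$$|\sin s|\le\frac{2|x'|+E/L}{|\zeta'|}.$$

Since $f$ is even and $1$-Lipschitz, it changes by at most $(|x_1|+|\zeta_1|)|\sin s|$.

Under $\pi$, the variable $|x'|$ is stochastically dominated by a Gamma variable of shape $3$ and rate $L$, so $\pi(|x'|^2)\le12/L^2$. For a standard Gaussian $\zeta'$ in $\mathbb R^3$, the mean of $|\zeta'|^{-2}$ is $1$. Summing over the two choices of $\zeta$ and using independence gives $\mathcal E_{\bar P}(f)\le K/L^2$.

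The number $\pi(f^2)$ is a positive constant. By positivity of $\bar P$ and Jensen's inequality for the spectral measure of $f$, for large $L$,

$$\mu\bar P^n(f)-\pi(f)=\tfrac12\langle f,\bar P^nf\rangle_\pi\ge c\,(1-K/L^2)^n.$$

As $f$ is bounded, the claim follows. ∎

## Appendix C. Mixing time for plain IMH

### C.1 Proof of Theorem 3.2

Let $B=B(0,R)$ and $\gamma_B=\gamma(\cdot\mid B)$. This law is $1$-strongly log-concave, so it satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). That is, the $\rho$-neighbourhood of a set of mass at least $\Phi(z)$ has mass at least $\Phi(z+\rho)$.

Consequently the $\Phi(z)$-quantile $\varphi(z)$ of $\log w$ under $\gamma_B$ is nondecreasing and $L$-Lipschitz in $z$. Under $\gamma_B$, the variable $\log w$ has the law of $\varphi(G)$ with $G$ standard normal.

Set $r=\sqrt{2\log(4\beta/\epsilon)}$, $z_0=L+r$, $w_0=e^{\varphi(z_0)}$ and $a=e^{-L^2/2-Lr}$. We have $e^{\varphi(z)}\ge w_0e^{L(z-z_0)}$ for $z\le z_0$, and the reverse inequality for $z\ge z_0$. Integrating against the law of $G$ gives

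$$
\int_{\{w\le w_0\}}w\,d\gamma_B\ge w_0\,a\,\Phi(r),\qquad\int_{\{w>w_0\}}w\,d\gamma_B\le w_0\,a\,\Phi(-r).
$$

Their ratio shows that $\pi(w>w_0\mid B)\le\Phi(-r)\le\epsilon/(8\beta)$. Hence $\pi(w>w_0)\le\epsilon/(4\beta)$. The first inequality also shows that, from any state of weight at most $w_0$, IMH accepts with probability at least $\gamma(B)\,a\,\Phi(r)\ge a/4$.

Run chains from $\mu$ and $\pi$ with the same proposals and the same uniform variables, as in Roberts and Rosenthal (2011). Until the chain of larger weight accepts, its weight remains the larger one. When it accepts, so does the other, and they meet. Therefore

$$\|\mu P^n-\pi\|_{\rm TV}\le(\beta+1)\,\pi(w>w_0)+e^{-na/4}\le\epsilon/2+e^{-na/4}.$$

The stated bound follows. ∎

### C.2 Proof of Proposition 3.3

If $\mu(A)=0$, the chain can be in $A$ at time $n$ only if one of its $n$ proposals fell in $A$. So $\mu P^n(A)\le n\gamma(A)$, and

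$$
\mu(A)=0\ \text{ and }\ \pi(A)\ge2\epsilon\quad\Longrightarrow\quad\tau_P(\mu,\epsilon)\ge\epsilon/\gamma(A). \tag{10}
$$

**Part 1.** Choose $A=(r,\infty)$ with $\pi(A)=2\epsilon$. Since $w$ increases on $(0,\infty)$, (10) gives $\tau_P\ge w(r)/2\ge ce^{r/100}$. For small $\epsilon$ we have $w\ge1$ on $A$, so $\Phi(-r)\le2\epsilon$. Hence $r\ge(1-o(1))\sqrt{2\log(1/\epsilon)}$, which proves the claim.

**Part 2.** Here $w(x)=e^{-L^2/2}\cosh(Lx)$. Let $r=\Phi^{-1}(1-4\epsilon)>0$ and $A=(L+r,\infty)$. Then $\pi(A)\ge\Phi(-r)/2=2\epsilon$, while $\gamma(A)\le e^{-L^2/2-Lr}\Phi(-r)$. Apply (10).

**Part 3.** Integration by parts gives $\pi(|x'|^2+L|x'|)=k$, so $\pi(|x'|)\le\sqrt k/4$. By Markov's inequality and independence, the set $A=\{x_1>0,\ |x'|\le\sqrt k/2\}$ has $\pi(A)\ge1/4$. The Chernoff bound for the chi-squared distribution gives

$$\gamma(A)\le\tfrac12\big(e^{3/4}/4\big)^{k/2}\le\tfrac12e^{-k/4}.$$

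Apply (10) with $\epsilon=1/8$ and $k=L^2/16$. ∎
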